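\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\DeclareMathOperator\supp{Supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A Short Achievability Proof for Group Testing with Runlength Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Della Fiore, Dalai and Vaccaro on the length of superimposed codes with runlength constraints, which serve as test matrices in Non-Adaptive Group Testing. Such a code has $n$ binary columns of weight $w$, with at least $d$ zeros between successive ones, and no column is covered by $k-1$ others. The original proof goes through the Lov\'asz Local Lemma. We show that linearity of expectation suffices for all $2\le k\le n$: one draws $n+\lfloor n/k\rfloor-1$ random columns and discards the covered ones. The argument needs no analysis of dependencies and no case distinction. It also replaces the coefficient $ek[\binom{n}{k}-\binom{n-k+1}{k}]$ in the hypothesis of the theorem by $ek\binom{n-1}{k-1}$, which is never larger.
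\end{abstract}

\section{Introduction}

In Group Testing, a few members of a population of size $n$ are ``positive'', and one has to find them by testing subsets of the population, called \emph{pools}. A test reveals only whether its pool contains a positive. The subject goes back to Dorfman's work on blood screening \cite{Dorf}, and the monograph \cite{DuHwang} describes its theory and many of its applications.

In Non-Adaptive Group Testing (NAGT) the pools are fixed before any outcome is known. A scheme with $t$ tests is then a $t\times n$ binary matrix whose rows are the incidence vectors of the pools. If no column has its support inside the union of the supports of $k-1$ other columns, any set of fewer than $k$ positives is easy to recover: it consists of the members that appear in no negative test. Matrices with this property are the superimposed codes of Kautz and Singleton \cite{KS}, also known as cover-free families \cite{Erdos}.

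In topological DNA-based data storage, the 1's of a column stand for nicks in a strand, and these must not lie too close together. For this reason Agarwal {\em et al.} \cite{Olgica} required at least $d$ zeros between successive 1's of each column, and they showed that length $O(dk\log(n/k)+k^2\log(n/k))$ is achievable. Della Fiore, Dalai and Vaccaro \cite{DDV} sharpened this bound. Their main result \cite[Theorem II.7]{DDV} says that, for $2\le k\le n$, a code with columns of weight $w$ and length $t$ exists as soon as
\begin{equation}\label{eq:old}
ek\left[\binom{n}{k}-\binom{n-k+1}{k}\right]p\le 1,
\end{equation}
where
\begin{equation}\label{eq:p}
p=\left(\frac{w(k-1)-\frac{w-1}{2}}{t-(w-1)d-\frac{w-1}{2}}\right)^{w}
\end{equation}
and the denominator is understood to be positive. The proof in \cite{DDV} applies the Lov\'asz Local Lemma to the events that one column is covered by $k-1$ others. The later paper \cite{DDRV24} applies the Local Lemma to pairs of columns, obtaining a different bound together with a faster construction algorithm.

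{\bf Our results.} We prove the theorem of \cite{DDV}, for all $2\le k\le n$ and all $d$ and $w$, without the Local Lemma. That lemma and the count of dependent events are replaced by a single expectation, which is estimated with $1+x\le e^x$. The proof uses only the condition $ek\binom{n-1}{k-1}p\le 1$, which follows from \eqref{eq:old}. It also avoids a gap in the dependency count of \cite{DDV} (see Remark \ref{rem:gap}).

The method is the classical one of expurgation \cite[Chapter 3]{AlonSpencer}, which has long been applied to constant-weight superimposed codes (see, e.g., \cite{DRR,DVPS}). It is known that expurgation and the Local Lemma often give the same asymptotic bounds \cite{DSW,TF}. The closest earlier argument we know of is the one given by Dalai {\em et al.} for frameproof codes \cite[Theorem IV.3]{DDRV23}, which we discuss after the proof. Our contribution is the precise sample size and the estimate \eqref{eq:key}, which together recover \eqref{eq:old} for all parameters at once.

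\section{Upper Bounds via Expurgation}

Throughout, $k,n,d,w,t$ are integers with $2\le k\le n$, $d\ge 0$ and $w\ge 1$. We write $[1,m]$ for $\{1,\ldots,m\}$ and $\supp(\mathbf{c})$ for the set of positions in which the vector $\mathbf{c}$ has a 1.

\begin{defn}
A binary vector is \emph{admissible} if it has exactly $w$ ones, with at least $d$ zeros between any two of them. A vector is \emph{covered} by a collection of vectors if its support lies in the union of their supports.
\end{defn}

\begin{defn}\cite{Olgica,DDV}
A $(k,n,d,w)$-\emph{superimposed} code of length $t$ is a $t\times n$ binary matrix with admissible columns, none of which is covered by $k-1$ other columns. Columns are distinguished by their indices.
\end{defn}

To shorten the formulas we set
$$
a=w(k-1),\qquad b=t-(w-1)d,\qquad h=\frac{w-1}{2},
$$
so that \eqref{eq:p} reads $p=\left(\frac{a-h}{b-h}\right)^w$. We always assume $b>h$. This assumption and $k\ge2$ are implicit in \cite{DDV}: for $b\le h$ there is no admissible vector of length $t$, and for $k=1$ the bracket in \eqref{eq:old} vanishes, so that the inequality determines no length.

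We begin with the probability that a random column is covered. The estimate is the one used in \cite{DDV}, and the pairing of factors in its proof comes from \cite{GRV}. We include a compact proof.

\begin{lem}\label{lem:cover}
If $b\ge a$, there is a random admissible vector $\mathbf{c}$ of length $t$ such that $\Pr(\supp(\mathbf{c})\subseteq U)\le p$ for every set $U$ of at most $a$ positions.
\end{lem}

\begin{proof}
Choose a $w$-subset $\{x_1<\cdots<x_w\}$ of $[1,b]$ uniformly at random, and put the ones of $\mathbf{c}$ in the positions $x_i+(i-1)d$. This gives $\binom{b}{w}$ distinct and equally likely admissible vectors, of which at most $\binom{a}{w}$ have their support in $U$. Hence the probability is at most $q=\prod_{i=0}^{w-1}\frac{a-i}{b-i}$. Multiplying this product by itself in reverse order, we get
$$
q^2=\prod_{i=0}^{w-1}\frac{(a-h)^2-(h-i)^2}{(b-h)^2-(h-i)^2}
\le\left(\frac{a-h}{b-h}\right)^{2w}=p^2,
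$$
where the inequality holds factor by factor because $|h-i|<a-h\le b-h$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Let $2\le k\le n$ and $b>h$. If
\begin{equation}\label{eq:new}
ek\binom{n-1}{k-1}\,p\le 1,
\end{equation}
then a $(k,n,d,w)$-superimposed code of length $t$ exists.
\end{thm}

\begin{proof}
By \eqref{eq:new} we have $p<1$, so $b>a$. Write $n=kr+s$ with $0\le s<k$, and draw $N=n+r-1$ independent columns distributed as in Lemma \ref{lem:cover}. Call a column \emph{bad} if it is covered by some $k-1$ of the others, and let $X$ be the number of bad columns.

Any $k-1$ columns occupy at most $a$ rows. Conditioning on them, we see that they cover a given further column with probability at most $p$. Therefore
\begin{align*}
\mathbb{E}[X]&\le N\binom{N-1}{k-1}p=k\binom{N}{k}p\\
&=n\binom{n-1}{k-1}p\prod_{j=n+1}^{N}\frac{j}{j-k}\,.
\end{align*}
Dividing by $r$ and using \eqref{eq:new}, we obtain
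\begin{equation}\label{eq:key}
\frac{\mathbb{E}[X]}{r}\le\frac1e\left(1+\frac{s}{kr}\right)\prod_{j=n+1}^{N}\left(1+\frac{k}{j-k}\right).
\end{equation}
Consider the $r$ fractions inside the parentheses. Their numerators add up to $s+k(r-1)=n-k$, while each of the denominators $kr=n-s$ and $j-k$ exceeds $n-k$. Thus these fractions add up to less than $1$, and $1+x\le e^x$ gives $\mathbb{E}[X]<r$.

Some outcome therefore has at most $r-1$ bad columns. At least $n$ of its columns are not bad, and any $n$ of these form the required code.
\end{proof}

\begin{cor}[{\cite[Theorem II.7]{DDV}}]\label{cor:DDV}
Let $2\le k\le n$. A $(k,n,d,w)$-superimposed code of length $t$ exists for every integer $t>(w-1)d+\frac{w-1}{2}$ that satisfies \eqref{eq:old}, and in particular for the smallest one.
\end{cor}

\begin{proof}
Since $k\ge 2$, we have
$$
\binom{n}{k}-\binom{n-k+1}{k}\ge\binom{n}{k}-\binom{n-1}{k}=\binom{n-1}{k-1}.
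$$
Hence \eqref{eq:old} implies \eqref{eq:new}.
\end{proof}

This completes the proof of the theorem of \cite{DDV}. The rest of the section compares Theorem \ref{th:main} with earlier bounds. By Pascal's rule,
$$
\binom{n}{k}-\binom{n-k+1}{k}=\sum_{j=1}^{k-1}\binom{n-j}{k-1},
$$
and \eqref{eq:new} retains only the first term of this sum. The coefficients of $p$ in \eqref{eq:old} and \eqref{eq:new} are thus equal for $k=2$, and their ratio tends to $k-1$ when $k$ is fixed and $n\to\infty$. This gain does not change the asymptotic rate.

The plain union bound requires $n\binom{n-1}{k-1}p<1$ \cite[Remark II.8]{DDV}. It is noted in \cite{DDV}, following \cite{GRV}, that \eqref{eq:old} improves on it for $k\le 0.667\sqrt{n}$. Condition \eqref{eq:new} does so for all $k<n/e$.

In our notation, the expurgation argument of \cite[Theorem IV.3]{DDRV23} draws $n+\lfloor n/(k-1)\rfloor$ columns with independent entries. It leads to the coefficient $k\binom{nk/(k-1)}{k-1}$ in front of the probability of a single bad event. This can exceed the coefficient in \eqref{eq:old}: for $k=3$ and $n=4$ the two values are $45$ and $12e<33$. That estimate, transferred to the present ensemble, therefore does not give Corollary \ref{cor:DDV} for all parameters.

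\begin{rem}\label{rem:gap}
Let $E_{i,A}$ be the event that the $i$-th random column is covered by the $k-1$ columns indexed by $A$. In the arXiv version of \cite{DDV}, the term $\binom{n-k+1}{k}$ comes from the assertion that $E_{i,A}$ is mutually independent of all events $E_{j,C}$ with $C$ disjoint from $A\cup\{i\}$, including those with $j\in A\cup\{i\}$. This fails already for $k=2$ and $n=3$. There $E_{i,\{j\}}$ says that columns $i$ and $j$ are equal, so $E_{1,\{3\}}$ and $E_{2,\{3\}}$ together imply $E_{1,\{2\}}$. If one uses only the independence of events on disjoint sets of columns, the same argument gives \eqref{eq:old} with $\binom{n-k}{k}$ in place of $\binom{n-k+1}{k}$, which is a more restrictive condition. Corollary \ref{cor:DDV} shows that the theorem is nevertheless true with the coefficient stated in \cite{DDV}.
\end{rem}

\end{document}
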